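# Optimal Learning with Nonlinear Belief Models: Nearly Optimal Fixed-Budget Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an adaptive experimenter with a fixed budget can find the best alternative, or the true parameter, of an arbitrary nonlinear belief model. We give a one-step policy that tempers a sampled belief, caps the probability of the leading answer, and measures where the resulting variance is largest. For every model, and every prescribed profile of error exponents, it attains at least half the rate of the optimal policy. For identifying one of finitely many candidates it attains three quarters of the optimal worst-case exponent. For finding the best alternative, its excess cost is at most that of comparing two alternatives, so its efficiency tends to one on hard problems. These guarantees are proved against a known oracle bound on the rate, and we show that $1/2$ and $3/4$ are exactly the fractions of that bound that can always be achieved. The truth need not belong to the sampled pool, and the experiments can be chosen from a resampled set whose size does not grow with the pool or the budget.

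## 1. Introduction

An experimenter may take $N$ noisy measurements, each at one of finitely many alternatives. The mean responses are a known, possibly nonlinear, function of unknown parameters. When the budget is spent, she must name the best alternative, the parameter, or both. How fast can the probability of a wrong answer fall with $N$, and can a simple policy make it fall that fast?

The knowledge gradient [8] was adapted to this setting in [4] by representing the belief with finitely many sampled parameters, a method called KGDP. He and Powell [14] added resampling from a large pool, an entropy score, and the dual objective of learning both the alternative and the parameter. They regard the rate of convergence as the most important aspect of their experiments. Their theory, however, concerns consistency only, and it requires the truth to lie in the pool.

When the experimenter may choose when to stop, optimal rates go back to Chernoff [5], and approximation algorithms are given in [11]. With a fixed budget the problem is harder, because the error probability is driven by rare histories that also mislead the allocation. In particular, the static rates of Glynn and Juneja [12], which assume that the truth is known, cannot in general be attained [3, 7, 13]. Nitinawarat, Atia and Veeravalli [19] found the optimal exponent for two hypotheses and for nonadaptive designs, and gave only bounds for the general adaptive case. Park and Lee [20] treat general losses when there is no choice of experiment. Averaging over a continuous prior gives polynomial rates [16], a regime that we do not study.

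Three papers are closest to ours. Komiyama, Tsuchiya and Honda [18] introduced the oracle bound that we call $U$. They showed that it is achievable under an additional condition, and characterized the optimal rate as a limit of nested optimization problems. Vijayan [23] expressed the optimal rate for finitely many hypotheses as the value of a differential game whose dimension grows with their number. He also proposed a cheaper policy, based on Blackwell approachability [2], that improves on static designs. Komiyama, Jang and Honda [17] obtained constant-factor guarantees for best-arm identification with unrelated arms. For general models, we know of no earlier polynomial-time policy with a constant-factor guarantee on the exponent, and no determination of how much of $U$ is achievable.

Our contributions are as follows. Here $\rho^*$ denotes the optimal rate, and $C\ge U/2$ measures the difficulty of the hardest pair of answers.

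- For every model we prove
$$\frac1U\ \le\ \frac1{\rho^*}\ \le\ \frac1U+\frac1{2C}\ \le\ \frac2U ,$$
and for parameter identification we prove $\rho^*\ge 3U/4$. The guarantees are attained by a policy whose work per round is linear in the number of alternatives and in the size of the pool.
- We show that the constants $1/2$ and $3/4$, and the coefficient of $1/C$, cannot be improved.
- We give finite-budget bounds that allow resampling and a truth outside the pool. The factor $1/2$ also holds for any finite number of objectives at once.
- We show that the function-value version of KGDP can fail to find the best alternative even when the truth is among its candidates.

The ingredients of the policy have precedents. Exponential weights are from [9], and capping them appears in [24] and, for active learning, in [21]. Giving the leader a fixed share is the idea behind top-two sampling [22]. Our addition is a potential that remains usable when the cap is below one half, where it is no longer concave. This is what takes the guarantee beyond a factor of two.

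Section 2 formulates the problem, and Section 3 describes the policy. Section 4 gives its convergence rate. Section 5 treats resampling, multiple objectives and other noise models. Section 6 proves sharpness and gives examples, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2. Convergence Rates for Nonlinear Belief Models

### 2.1. The learning problem

Let $\mathcal X$ be a set of $M$ alternatives, $\Theta$ an arbitrary set of parameters, and $f:\mathcal X\times\Theta\to\mathbb R$ an arbitrary function. Measuring $x^n$ under the parameter $\theta$ returns
$$\hat y^{n+1}=f(x^n;\theta)+W^{n+1},$$
where the $W^n$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known.

A *question* is a map $a$ from $\Theta$ to a finite set of answers, taking at least two values. We have two main examples.

- **Best alternative.** Here $a(\theta)$ is the maximizer of $f(\cdot;\theta)$, assumed unique. We write $\delta(\theta)>0$ for its margin over the second best.
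- **Identification.** Here $\Theta$ is finite and $a(\theta)=\theta$.

A question is *convex* if, for each answer $a$, the set $\{f(\cdot;\theta):a(\theta)=a\}\subset\mathbb R^M$ is convex. Identification is always convex.

A policy specifies, for each budget $N$, a possibly randomized adaptive measurement rule and a final answer $\hat a$. Given a *target* $\psi:\Theta\to(0,\infty)$, its *rate* is
$$\rho=\inf_{\theta\in\Theta}\ \frac1{\psi(\theta)}\liminf_{N\to\infty}-\frac1N\log \mathbb P_\theta\big(\hat a\ne a(\theta)\big).$$
Let $\rho^*$ be the supremum of $\rho$ over all policies. The choice $\psi\equiv1$ gives the worst-case error exponent. Other targets let us demand faster convergence on easier instances.

### 2.2. The oracle bound

Define the normalized squared error
$$d_\theta(x,y)=\frac{(y-f(x;\theta))^2}{2\sigma^2\psi(\theta)} .$$
With $\xi$ ranging over probability vectors on $\mathcal X$, let
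$$U=\inf_{g\in\mathbb R^{\mathcal X}}\ \max_{a,\ \xi}\ \inf_{\theta:\,a(\theta)\ne a}\ \sum_x\xi_x\,d_\theta\big(x,g(x)\big). \tag{2.1}$$
This is the quantity $R^{\mathrm{go}}$ of [18], written for our model. It describes an oracle that is told the empirical means $g$ before choosing its allocation $\xi$ and answer $a$. The maximum is attained by upper semicontinuity, and $U<\infty$. Since $\rho^*\le U$ (Lemma 4.1), we assume $U>0$ throughout.

For nonnegative weights $w$ on finitely many parameters, let $w(a)$ be the total weight of those with answer $a$. Put
$$\nu(x;w)=\min_y\sum_\theta w_\theta\, d_\theta(x,y),\qquad H(w)=\max_x\nu(x;w).$$
The function $H$ is nondecreasing and positively homogeneous. The *pairwise rate* is
$$C=\inf\big\{H(w):\ w\text{ a probability vector with } w(a)=w(a')=\tfrac12\text{ for some }a\neq a'\big\}.$$

### 2.3. Knowledge gradient with discrete priors

The policy KGDP-$f$ of [4, 14] measures the alternative that maximizes the expected one-step increase in the largest posterior mean. It finally selects the alternative with the largest posterior mean. It cannot have a general rate guarantee.

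**Proposition 2.1.** *There is a model with four alternatives and eight equally likely candidates, one of which is the truth, on which KGDP-$f$ has expected opportunity cost at least $9/40$ for every $N$ and every $\sigma$. No ties occur in its choice of measurement.*

This contradicts the consistency theorem for KGDP-$f$ in Section 4 of the arXiv version of [14]. The difficulty is in the equality case of the nonnegativity lemma there. A score can vanish although the candidates disagree both at that alternative and about which alternative is best.

## 3. The Capped Max-Var Policy

Fix a pool $\mathbb K\subset\Theta$ of $K$ candidates in which at least two answers occur. The policy runs for $T$ rounds. In round $t=0,\dots,T-1$ it measures one alternative $x^t$ a total of $b$ times and records the average $y^{t+1}$, so that $N=bT$. When $\psi\equiv1$ we may take $b=1$.

### 3.1. Tempering

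Given $\lambda>0$, set
$$S^t_\theta=\sum_{s<t}d_\theta(x^s,y^{s+1}),\qquad p^t_\theta\propto \exp(-\lambda S^t_\theta),\qquad\theta\in\mathbb K .$$
For $\psi\equiv1$ and $b=1$, this is the likelihood raised to the power $\lambda$ and normalized.

### 3.2. Capping the leading answer

Let $a^t$ maximize $p^t(a)$, and let $\beta^t\in(0,1)$ be a cap. If $p^t(a^t)\le\beta^t$, put $w^t=p^t$. Otherwise put
$$w^t_\theta=\begin{cases}\beta^t\,p^t_\theta/p^t(a^t), & a(\theta)=a^t,\\[2pt] (1-\beta^t)\,p^t_\theta/(1-p^t(a^t)), & a(\theta)\ne a^t.\end{cases}\tag{3.1}$$
Only the leader is capped. If $\beta^t<1/2$, another answer may end up with weight above $\beta^t$.

The cap may be a fixed number $\beta$. Alternatively, given a lower bound $0<C_0\le C$, we may use the *adaptive cap*. Starting from $\beta^{-1}=1/2$, let $\beta^t$ be the largest $\beta\in(0,\beta^{t-1}]$ whose capped vector $w$ satisfies $H(w)\ge2\beta C_0$. This rule does not require knowledge of $U$.

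### 3.3. Evaluation metric and resampling

The policy measures an alternative that maximizes $\nu(x;w^t)$. Let $V^t(x)$ be the variance of $f(x;\theta)$ when $\theta$ is drawn with probabilities proportional to $w^t_\theta/\psi(\theta)$. Then
$$\nu(x;w^t)=\frac{V^t(x)}{2\sigma^2}\sum_\theta\frac{w^t_\theta}{\psi(\theta)} .\tag{3.2}$$
Thus we are applying the Max-Var rule, a benchmark in [14], to a modified belief.

The *resampling* version draws $L$ fresh candidates independently from that distribution in every round, and maximizes their sample variance instead. This reduces the number of evaluations of $f$ per round from $KM$ to $K+LM$.

### 3.4. Summary of the procedure

1. Set $S^0_\theta=0$ for all $\theta\in\mathbb K$.
2. In round $t$, compute $p^t$ and cap it to obtain $w^t$.
3. Measure the alternative of largest variance, or of largest sample variance when resampling. Update $S$.
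4. After $T$ rounds, return $\hat\theta\in\arg\min_{\theta\in\mathbb K}S^T_\theta$ and $\hat a=a(\hat\theta)$.

## 4. Convergence Rate without Resampling

We first recall the converse. It is due to [18] in the bandit setting, and we include a proof.

**Lemma 4.1.** $\rho^*\le U$.

The quantity that limits every policy also guarantees a large score in every round.

**Lemma 4.2.** *We have $C\ge U/2$. Moreover, $H(w^t)\ge\Gamma$ in every round, whatever the history, where:*

*(a) $\Gamma=\min\{(1-\beta)U,\ 2\beta C\}$ for a fixed cap $\beta$, so that $\Gamma=U/2$ for $\beta=1/2$;*

*(b) $\Gamma=3U/4$ for the cap $\beta=1/4$, if $\psi\equiv1$ and the question is convex;*

*(c) $\Gamma=\max\{U/2,\ 2C_0U/(2C_0+U)\}$ for the adaptive cap.*

*For the best-alternative question in any model, $C\ge\inf_\theta \delta(\theta)^2/(16\sigma^2\psi(\theta))$.*

Next we show that the progress made in each round is credited against every rejected candidate, however often the leader changes. Write
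$$m_t(y)=-\frac1\lambda\log\sum_{\theta\in\mathbb K}w^t_\theta\, e^{-\lambda d_\theta(x^t,y)} .$$

**Lemma 4.3.** *For any nonincreasing caps, any alternatives and any observations, every $\theta\in\mathbb K$ with $a(\theta)\ne\hat a$ satisfies*
$$S^T_\theta\ \ge\ \sum_{t<T}m_t(y^{t+1})-\frac{\log K}\lambda .$$

This deterministic inequality gives finite-budget bounds. Put
$$R=\max_x\max_{\theta,\theta'\in\mathbb K}|f(x;\theta)-f(x;\theta')|,\qquad B=\frac{R^2}{2\sigma^2\min_{\mathbb K}\psi} .$$
Let $\mathcal G_\Gamma$ be the event that $\sum_{t<T}\nu(x^t;w^t)\ge T\Gamma$. Without resampling, this event always occurs for the $\Gamma$ of Lemma 4.2.

**Theorem 4.4.** *Let $\theta\in\mathbb K$ and $\Gamma>0$. With or without resampling, the following bounds hold.*

*(a) If $\psi\equiv1$, $b=1$ and $\lambda=1/k$ for a positive even integer $k$, then for every $N$,*
$$\mathbb P_\theta\big(\hat a\ne a(\theta),\ \mathcal G_\Gamma\big)\le K^k\exp\Big(-\big(1-\tfrac1k\big)e^{-B/k}\,N\Gamma\Big).$$

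*(b) For any $\psi$, if $0<\varepsilon<1/2$, $\lambda=\varepsilon/B$ and $T\ge B\log K/(\varepsilon^2\Gamma)$, then*
$$\mathbb P_\theta\big(\hat a\ne a(\theta),\ \mathcal G_\Gamma\big)\le\exp\Big(-\Big[\sqrt{(1-2\varepsilon)N\psi(\theta)\Gamma}-\sqrt{T/2}\,\Big]_+^2\Big).$$

In (a) the policy does not need to know the budget. In (b) the number of adaptive rounds need not grow with the budget.

A standard change of measure now removes the assumption that the truth is in the pool. The true mean function need not even belong to the model.

**Lemma 4.5.** *Suppose the true mean function $f^\circ$ satisfies $\max_x|f^\circ(x)-f(x;\theta)|\le\eta$. Under any policy with budget $N$, an event with $\mathbb P_\theta(A)\le e^{-r}$, where $r\ge0$, has true probability at most*
$$\exp\Big(-\Big[\sqrt r-\tfrac{\eta}{\sigma}\sqrt{N/2}\,\Big]_+^2\Big).$$

Suppose some candidate has the correct answer and is within $\eta$ of the truth. Then the square root of the exponent falls by at most $\eta/(\sigma\sqrt2)$. One sufficiently fine pool therefore serves all budgets. Letting the pool grow slowly gives our main result.

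**Theorem 4.6.** *For every model, question and target,*
$$\frac1U\ \le\ \frac1{\rho^*}\ \le\ \frac1U+\frac1{2C}\ \le\ \frac2U .$$
*If $\psi\equiv1$ and the question is convex, then also $\rho^*\ge3U/4$. More precisely, capped Max-Var with suitable $\mathbb K$, $\lambda$ and $T$ for each budget has rate at least the $\Gamma$ of Lemma 4.2.*

For a sampled belief model, the theorem compares the policy with the exact solution of the Bayesian dynamic program. Call the reciprocal of an error exponent the *cost* of a policy. It is the asymptotic number of measurements needed to reduce the error by a factor $e$.

**Corollary 4.7.** *Let $\Theta$ be finite, with a prior of full support.*

*(a) Suppose every candidate has a unique best alternative, with margin at least $\delta$. Let $\tau^*$ be the cost of the Bayes-optimal policy for the expected opportunity cost. Capped Max-Var has cost at most*
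$$\tau^*+\min\{\tau^*,\ 8\sigma^2/\delta^2\}.$$

*(b) For the probability of misidentifying the parameter, its cost is at most $4/3$ times that of the Bayes-optimal policy.*

The term $8\sigma^2/\delta^2$ is the cost of comparing two unrelated alternatives that differ by $\delta$. It does not depend on the number of alternatives, the number of candidates, or the form of $f$.

## 5. Resampling, Multiple Objectives and Other Noise Models

### 5.1. Convergence rate with resampling

**Theorem 5.1.** *Use a fixed cap, with $\Gamma$ as in Lemma 4.2. Let $0<\varepsilon<1$ and $\gamma>0$, and let $L$ be even with*
$$L\ \ge\ \frac{10B}{\varepsilon^2\Gamma}\Big(\log(2M)+\frac{\gamma+\log2}{\varepsilon}\Big).$$
*Under the resampling policy, $\mathcal G_{(1-\varepsilon)^2\Gamma}$ has probability at least $1-e^{-\gamma T}$, whatever the true mean function.*

For example, in the setting of Theorem 4.4(a), the choice $\gamma=\Gamma$ gives
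$$\mathbb P_\theta\big(\hat a\ne a(\theta)\big)\le(K^k+1)\exp\Big(-(1-\varepsilon)^2\big(1-\tfrac1k\big)e^{-B/k}N\Gamma\Big).$$
Resampling thus loses an arbitrarily small fraction of the guaranteed exponent. The required $L$ does not depend on $N$, and for bounded $f$ it does not grow with $K$.

### 5.2. Learning the alternative and the parameter together

Consider finitely many questions, indexed by $q$. Each has its own domain $\Theta_q\subset\Theta$, answer map $a_q$, target $\psi_q$ and pairwise rate $C_q$. The rate of a policy is now the smallest of its rates on the individual questions. Define $U$ by (2.1), maximizing over tuples of answers and minimizing over all pairs $(q,\theta)$ for which the $q$th answer is wrong.

**Theorem 5.2.** *For any finite family of questions,*
$$\frac U2\le\rho^*\le U,\qquad \frac1{\sqrt{\rho^*}}\le\frac1{\sqrt U}+\Big(\sum_q\frac1{2C_q}\Big)^{1/2}.$$
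*These guarantees are attained by maximizing $\nu$ for a mixture of capped beliefs, one for each question.*

So if any policy achieves a given pair of exponents for the two objectives of [14], this policy achieves half of both simultaneously.

A bounded continuous parameter can also be treated. For each coordinate $i$ and each point $u$ of a grid of spacing $h'$, ask whether $\theta_i>u$, on the domain $|\theta_i-u|\ge h$. An estimator with error below $h$ answers all these questions correctly. Conversely, correct answers locate each coordinate to within $h+h'$. The factor $1/2$ does not depend on the number of questions, so $h'$ may be arbitrarily small.

### 5.3. Non-Gaussian observations

Suppose $\Theta$ is finite and $\psi\equiv1$. Let the outcome of measuring $x$ have an arbitrary positive probability mass function $P^x_\theta$ on a finite set. This is the controlled sensing problem of [19]. Define $U$, $\nu$, $H$ and $C$ as before, replacing real numbers $y$ and $g(x)$ by distributions $G$, and $d_\theta(x,y)$ by $\mathrm{KL}(G\,\|\,P^x_\theta)$.

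**Theorem 5.3.** *In this setting, $1/U\le1/\rho^*\le1/U+1/(2C)\le2/U$. The guarantee is attained by the policy of Section 3 with $b=1$, with $S^t_\theta$ the negative log-likelihood, and with $x^t$ maximizing $\nu(x;w^t)$.*

## 6. Sharpness and Examples

### 6.1. The constants are exact

**Theorem 6.1.** *Over all Gaussian models, questions and targets, the infimum of $\rho^*/U$ is $1/2$. Over identification questions with $\psi\equiv1$, it is $3/4$. Both infima are approached by finite models in which identifying the parameter is the same as finding the best alternative.*

Since $C\ge U/2$, it follows that $1/(2C)$ in Theorem 4.6 cannot be replaced by $c/C$ for any $c<1/2$.

In the examples, the observations first favor one candidate. Late in the experiment they drift toward a rival that the policy had no reason to single out. The oracle in (2.1) never faces such a change.

### 6.2. Classical ranking and selection

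Let $\theta\in\mathbb R^M$ and $f(x_j;\theta)=\theta_j$, and use the adaptive cap.

*Indifference zone.* Let $\Theta=\{\theta:\delta(\theta)\ge\delta\}$ and $\psi\equiv1$. In (2.1), take $g=0$ and the parameters with one coordinate equal to $\delta$ and the rest zero. For any answer, some other alternative has $\xi_x\le1/(M-1)$. Hence $1/U\ge2(M-1)\sigma^2/\delta^2$. By Lemma 4.2, the policy attains at least the fraction $(M-1)/(M+3)$ of the optimal rate.

*Gap-dependent target.* Let $\Theta$ contain all $\theta$ with a unique best alternative. Take the standard target of [1], $\psi(\theta)=1/(\sigma^2\sum_j\Delta_j^{-2})$, where the $\Delta_j$ are the gaps of the suboptimal alternatives. Then $\psi\le\delta(\theta)^2/\sigma^2$, so $1/(2C)\le8$.

To bound $U$ we adapt the construction of [3]. Write $j'=\max(j,2)$ and $g(x_j)=-A^{2j'}$. Let $\theta^j$ agree with $g$, except that its $j$th coordinate is $A^{2j'+1}$. As $A\to\infty$, we have $d_{\theta^j}(x_j,g(x_j))\to(j'-1)/2$. An answer excuses only one index $j$, so
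$$\frac1U\ge2\sum_{i=1}^{M-1}\frac1i\ge2\log M .$$
The policy therefore attains at least the fraction $\log M/(\log M+4)$ of the optimal rate.

In both examples its efficiency tends to one as $M$ grows.

## 7. Conclusion

Tempering a sampled belief and capping its leading answer make the Max-Var rule nearly optimal for every nonlinear belief model. The truth need not be in the pool, and a resampled set of fixed size is enough to choose the experiments. The analysis also determines exactly how much of the oracle bound is achievable in the worst case.

We have not found a closed formula for $\rho^*$ in an individual model. Our constants are sharp relative to $U$, and the policy may be closer to $\rho^*$ than they indicate. For nonconvex questions with $\psi\equiv1$, we know only that the worst ratio $\rho^*/U$ lies between $1/2$ and $3/4$. Finally, a fine pool may be exponentially large in the dimension of $\theta$, although only $\log K$ enters the required budget.

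## Appendix (Proofs)

### Proof of Proposition 2.1

Let $\theta=(u,v,s)$ be uniform on $\{2,5\}\times\{0,3\}\times\{-1,1\}$, and let
$$f(x_1;\theta)=u+\tfrac s{10},\qquad f(x_2;\theta)=u-\tfrac s{10},\qquad f(x_3;\theta)=v,\qquad f(x_4;\theta)=s .$$
Consider any belief under which $u,v,s$ are independent, $u$ and $v$ are uniform, and $s$ is not degenerate.

After one more measurement $y$, the largest posterior mean belongs to $x_1$ or $x_2$. Indeed, if $x_3$ was measured, then $\mathbb E[v\mid y]\le3<3.5=\mathbb E[u\mid y]$. Otherwise $\mathbb E[v\mid y]=1.5<2\le\mathbb E[u\mid y]$. The mean of $x_4$ is at most $1$.

The largest posterior mean is therefore $\mathbb E[u\mid y]+|\mathbb E[s\mid y]|/10$, and the score is
$$\tfrac1{10}\big(\mathbb E\,|\mathbb E[s\mid y]|-|\mathbb Es|\big).$$
This is one fifth of the reduction in the Bayes error for guessing $s$.

Measuring $x_3$ gives no reduction. Measuring $x_1$ or $x_2$ gives no more than observing $s/10+W$, because $u$ is independent noise. The Bayes error from observing $cs+W$ is attained at a finite threshold, so it is strictly decreasing in $c>0$. Hence $x_4$ has strictly the largest score.

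Measuring $x_4$ preserves the form of the belief. The policy therefore measures $x_4$ forever and selects $x_1$ or $x_2$. With probability $1/4$ we have $(u,v)=(2,3)$, and the opportunity cost is then at least $9/10$. ∎

### Proof of Lemma 4.1

We first record a change of measure that is also used for Theorem 6.1. Let $\mathbb Q$ be the law of the experiment when $\hat y^{n+1}=g^n+W^{n+1}$. Here $g^n$ is a function of $x^0,\dots,x^n$, bounded uniformly in $n$ and $N$.

**Claim.** Fix $\theta$. Suppose that, along a sequence of budgets, $\mathbb Q(A_N)\ge c>0$ and $\sum_nd_\theta(x^n,g^n)\le N(r+o(1))$ on $A_N$. Then, along that sequence,
$$\mathbb P_\theta(A_N)\ge\exp\big(-N\psi(\theta)r-o(N)\big).$$

To see this, write
$$\log\frac{d\mathbb P_\theta}{d\mathbb Q}=-\psi(\theta)\sum_nd_\theta(x^n,g^n)+\frac1{\sigma^2}\sum_n\big(f(x^n;\theta)-g^n\big)W^{n+1}.$$
Under $\mathbb Q$ the last term is a martingale with variance $O(N)$. It exceeds $-N^{2/3}$ with probability tending to one. Integrating over the part of $A_N$ where it does proves the claim.

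Now fix a policy and $g\in\mathbb R^{\mathcal X}$, and take $g^n=g(x^n)$. The pair consisting of $\hat a$ and the empirical allocation lies in a compact set. Its law under $\mathbb Q$ therefore converges along a subsequence. Choose $(a,\xi)$ in the support of the limit. Every neighborhood of this point eventually has probability bounded away from zero.

Apply the claim to shrinking neighborhoods. For every $\theta$ with $a(\theta)\neq a$, it gives $\rho\le\sum_x\xi_xd_\theta(x,g(x))$. Taking the infimum over these $\theta$, and then over $g$, gives $\rho\le U$. ∎

### Proof of Lemma 4.2

Let $w$ be a finitely supported probability vector, and let $g(x)$ attain the minimum in $\nu(x;w)$. Take the maximizing pair $(a,\xi)$ for this $g$ in (2.1). Then
$$H(w)\ge\sum_\theta w_\theta\sum_x\xi_xd_\theta(x,g(x))\ge\big(1-\max_{a'}w(a')\big)U. \tag{A.1}$$
In particular, $C\ge U/2$.

(a) Let $w$ be the capped vector. If every answer has weight at most $\beta$, then (A.1) gives $H(w)\ge(1-\beta)U$. Otherwise the leader has weight exactly $\beta$ and another answer has weight above $\beta$. Then $w\ge2\beta w'$ coordinatewise, for a probability vector $w'$ that gives these two answers weight $1/2$ each. Hence $H(w)\ge2\beta C$.

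(b) If every answer has weight at most $1/4$, use (A.1). Otherwise the leader $a$ has $w(a)=1/4$.

Let $\mu_0(x)$ be the mean of $f(x;\theta)$ under $w$ conditional on $a(\theta)=a$. By convexity, $\mu_0=f(\cdot;\theta_0)$ for some $\theta_0\in\Theta$ with answer $a$. Let $\mu_1(x)$ and $v(x)$ be the mean and variance conditional on $a(\theta)\ne a$, and put $\Delta=\mu_1-\mu_0$. The law of total variance gives
$$2\sigma^2H(w)\ge\max_x\Big(\tfrac34v(x)+\tfrac3{16}\Delta(x)^2\Big)=\tfrac34\max_x\Big(v(x)+\tfrac14\Delta(x)^2\Big).$$
Take $g=(\mu_0+\mu_1)/2$ and its maximizing pair $(a',\xi)$ in (2.1).

- If $a'\ne a$, the parameter $\theta_0$ shows that $2\sigma^2U\le\sum_x\xi_x\Delta(x)^2/4$.
- If $a'=a$, averaging over the candidates with other answers shows that $2\sigma^2U\le\sum_x\xi_x(v(x)+\Delta(x)^2/4)$.

In either case $H(w)\ge3U/4$.

(c) Put $\beta_*=U/(U+2C_0)$. By (a), every $\beta\le\beta_*$ passes the test $H(w)\ge2\beta C_0$. Both sides of the test are continuous in $\beta$. So $\beta^t$ exists and, by induction, $\beta^t\ge\min\{1/2,\beta_*\}$.

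If $\beta_*\le1/2$, then $H(w^t)\ge2\beta_*C_0=(1-\beta_*)U\ge U/2$. If $\beta_*>1/2$, the cap stays at $1/2$ and $H(w^t)\ge U/2\ge(1-\beta_*)U$. Since $(1-\beta_*)U=2C_0U/(2C_0+U)$, this proves (c).

Finally, consider the best-alternative question. Let $w$ give weight $1/2$ to each of the answers $x$ and $x'$. Let $g(x)$ and $g(x')$ attain the minima in $\nu$, and assume by symmetry that $g(x)\le g(x')$. Every $\theta$ whose best alternative is $x$ satisfies
$$\big(f(x;\theta)-g(x)\big)+\big(g(x')-f(x';\theta)\big)\ge\delta(\theta).$$
Hence $d_\theta(x,g(x))+d_\theta(x',g(x'))\ge\delta(\theta)^2/(4\sigma^2\psi(\theta))$. These parameters have total weight $1/2$, and $2H(w)\ge\nu(x;w)+\nu(x';w)$. The bound on $C$ follows. ∎

### Proof of Lemma 4.3

For $S\in\mathbb R^{\mathbb K}$, with $v$ ranging over probability vectors on $\mathbb K$, define
$$\Phi_{a,\beta}(S)=\min_{v:\ v(a)\le\beta}\Big\{v\cdot S+\frac1\lambda\sum_\theta v_\theta\log v_\theta\Big\},\qquad\Phi_\beta(S)=\max_a\Phi_{a,\beta}(S).$$
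Put $Z=\sum_\theta e^{-\lambda S_\theta}$ and $p_\theta=e^{-\lambda S_\theta}/Z$. The expression in braces equals $\lambda^{-1}(\mathrm{KL}(v\|p)-\log Z)$.

Let $w$ be obtained from $p$ by capping the answer $a$ at $\beta$. Every $v$ with $v(a)\le\beta$ satisfies Csiszár's inequality [6],
$$\mathrm{KL}(v\|p)\ge\mathrm{KL}(v\|w)+\mathrm{KL}(w\|p). \tag{A.2}$$
Here is a direct check. There is nothing to prove if $w=p$. Otherwise $\log(w_\theta/p_\theta)$ is a negative constant on the answer $a$ and a positive constant elsewhere. Since $v(a)\le\beta=w(a)$, its mean under $v$ is at least its mean under $w$. This is (A.2).

Thus $w$ attains the minimum defining $\Phi_{a,\beta}(S)$. The value $\mathrm{KL}(w\|p)$ is zero if $p(a)\le\beta$, and is otherwise the binary divergence between $\beta$ and $p(a)$. It is nondecreasing in $p(a)$. Hence the leader attains the maximum defining $\Phi_\beta(S)$.

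Take $a$ to be the leader. For any increment $D$, (A.2) gives
$$\begin{aligned}\Phi_\beta(S+D)\ge\Phi_{a,\beta}(S+D)&\ge\Phi_\beta(S)+\min_v\Big\{v\cdot D+\frac1\lambda\mathrm{KL}(v\|w)\Big\}\\&=\Phi_\beta(S)-\frac1\lambda\log\sum_\theta w_\theta e^{-\lambda D_\theta},\end{aligned}\tag{A.3}$$
where the last minimum is over all probability vectors.

Lowering $\beta$ can only increase $\Phi_\beta$, and $\Phi_\beta(0)\ge-\lambda^{-1}\log K$. Summing (A.3) over the rounds gives
$$\Phi_{\beta^{T-1}}(S^T)\ge\sum_{t<T}m_t(y^{t+1})-\lambda^{-1}\log K .$$

Now let $a(\theta)\ne a(\hat\theta)$. For any answer $a$, at least one of $\theta$ and $\hat\theta$ has a different answer. The point mass at that candidate is feasible for $\Phi_{a,\beta}$. Therefore $\Phi_\beta(S^T)\le\max\{S^T_\theta,S^T_{\hat\theta}\}=S^T_\theta$ for every $\beta$. ∎

### Proof of Theorem 4.4

We use two elementary facts. The first is
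$$e^{-u}\le1-e^{-u_0}u\qquad(0\le u\le u_0). \tag{A.4}$$
The second is due to Hoeffding [15]. Let $s^2$ be the unbiased sample variance of $2m$ independent copies of a variable $F$. It is the average, over all pairings of the sample, of a mean of $m$ independent copies of $h=(F-F')^2/2$. By Jensen's inequality,
$$\mathbb E\,e^{us^2}\le\big(\mathbb E\,e^{uh/m}\big)^m\qquad(u\in\mathbb R). \tag{A.5}$$
If $F$ lies in an interval of length $R$, then $0\le h\le R^2/2$. Also $\mathbb Eh=\operatorname{Var}F$.

(a) Fix a round and its history. Let $F_1,\dots,F_k$ be independent values of $f(x^t;\theta')$ with $\theta'\sim w^t$. Let $\bar F$ and $s^2$ be their sample mean and unbiased sample variance. Since $1/\lambda=k$,
$$e^{-m_t(y)}=\mathbb E\exp\Big(-\sum_{l=1}^k\frac{(y-F_l)^2}{2k\sigma^2}\Big)=\mathbb E\exp\Big(-\frac{(y-\bar F)^2}{2\sigma^2}-\frac{(1-1/k)s^2}{2\sigma^2}\Big).$$
Put $c=(1-1/k)e^{-B/k}$. Integrate in $y$, then apply (A.5) with $m=k/2$ and (A.4) with $u_0=B/k$. This gives
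$$\int\frac{e^{-m_t(y)}}{\sqrt{2\pi}\,\sigma}\,dy=\mathbb E\exp\Big(-\frac{(1-1/k)s^2}{2\sigma^2}\Big)\le e^{-c\,\nu(x^t;w^t)} .\tag{A.6}$$
The integral on the left is the one in Gallager's random coding bound [10].

Condition on the policy's internal randomness. Under $\theta$, the observations have density $(2\pi\sigma^2)^{-N/2}e^{-S^N_\theta}$. By Lemma 4.3,
$$\mathbb P_\theta\big(\hat a\ne a(\theta),\mathcal G_\Gamma\big)\le K^ke^{-cN\Gamma}\int\prod_{t<N}\frac{e^{c\nu(x^t;w^t)-m_t(y^{t+1})}}{\sqrt{2\pi}\,\sigma}\,dy^N\cdots dy^1 .$$
Integrating from the last observation to the first, (A.6) shows that the integral is at most one.

(b) Let $y'$ be the projection of $y$ onto the smallest interval containing the values $f(x^t;\theta')$ for $\theta'\in\mathbb K$. For every candidate, $d_{\theta'}(x^t,y')\le\min\{d_{\theta'}(x^t,y),B\}$. By (A.4),
$$m_t(y)\ge m_t(y')\ge e^{-\varepsilon}\sum_{\theta'}w^t_{\theta'}d_{\theta'}(x^t,y')\ge e^{-\varepsilon}\nu(x^t;w^t).$$
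On the event in question, Lemma 4.3 therefore gives
$$S^T_\theta\ge e^{-\varepsilon}T\Gamma-\frac{B\log K}\varepsilon\ge(1-2\varepsilon)T\Gamma .$$
Under $\mathbb P_\theta$, whatever alternatives are chosen, $S^T_\theta=|Z|^2/(2b\psi(\theta))$ for a standard normal vector $Z\in\mathbb R^T$. The Gaussian concentration inequality $\mathbb P(|Z|\ge\sqrt T+r)\le e^{-r^2/2}$, valid for $r\ge0$, completes the proof. ∎

### Proof of Lemma 4.5

Put $s^2=N\eta^2/(2\sigma^2)$. We may assume $0<s<\sqrt r$. Let $\Lambda$ be the likelihood ratio of the true law to $\mathbb P_\theta$. Conditioning on one measurement at a time gives $\mathbb E_\theta\Lambda^\alpha\le e^{\alpha(\alpha-1)s^2}$ for $\alpha>1$. By Hölder's inequality, the true probability of $A$ is at most
$$\exp\big((\alpha-1)s^2-(1-1/\alpha)r\big).$$
The choice $\alpha=\sqrt r/s$ gives $e^{-(\sqrt r-s)^2}$. ∎

### Proof of Theorem 4.6 and Corollary 4.7

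Every subset of $\mathbb R^{M+1}$ is separable. We may therefore choose increasing finite pools $\mathbb K_j$, each containing at least two answers, with the following property. For every $\theta\in\Theta$ and $\eta>0$, some pool contains a $\theta'$ such that
$$a(\theta')=a(\theta),\qquad\max_x|f(x;\theta')-f(x;\theta)|\le\eta,\qquad|\psi(\theta')-\psi(\theta)|\le\eta .$$
If $\Theta$ is finite, take $\mathbb K_j=\Theta$.

Let $\varepsilon_j=1/(j+2)$, and let $T_j$ satisfy the condition of Theorem 4.4(b) for $\mathbb K_j$ and $\varepsilon_j$. At budget $N$, use an index $j=j(N)$ that tends to infinity so slowly that $T_j/N\to0$. Set $b=\lfloor N/T_j\rfloor$. Only $o(N)$ measurements are left unused.

Fix $\theta$, $\eta$ and a corresponding $\theta'$. Theorem 4.4(b) at $\theta'$, followed by Lemma 4.5, gives
$$\liminf_N-\frac1N\log\mathbb P_\theta\big(\hat a\ne a(\theta)\big)\ge\Big[\sqrt{\psi(\theta')\Gamma}-\frac{\eta}{\sigma\sqrt2}\Big]_+^2 .$$
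Letting $\eta\to0$ shows that the rate is at least $\Gamma$. The theorem now follows from Lemmas 4.1 and 4.2, with $C_0=C$.

For the corollary, take $\psi\equiv1$. In a finite model, the expected opportunity cost is bounded above and below by positive multiples of $\max_\theta\mathbb P_\theta(\hat a\ne a(\theta))$. Its exponent is thus $\rho$, and the Bayes-optimal policy has exponent $\rho^*$. The same holds for the probability of misidentification. Part (a) follows from Lemma 4.2(c) with $C_0=\delta^2/(16\sigma^2)$, since $1/U\le\tau^*$. Part (b) follows from Lemma 4.2(b). ∎

### Proof of Theorem 5.1

Fix a round and its history, and put $V_*=\max_xV^t(x)$. By (3.2) and Lemma 4.2,
$$V_*\ge2\sigma^2\Gamma\min_{\mathbb K}\psi=R^2\Gamma/B .$$
At each alternative, the variable $h$ in (A.5) lies in $[0,R^2/2]$ and has variance at most $R^2V_*/2$. By (A.5), the exponential-moment proof of Bernstein's inequality for $L/2$ copies of $h$ applies to the sample variance $s^2(x)$. Hence
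$$\mathbb P\big(|s^2(x)-V^t(x)|>\varepsilon V_*/2\big)\le2\exp\Big(-\frac{(L/2)(\varepsilon V_*/2)^2}{R^2V_*(1+\varepsilon/6)}\Big)\le2\exp\Big(-\frac{L\varepsilon^2\Gamma}{10B}\Big).$$
By a union bound, such a deviation occurs at some $x$ with conditional probability at most $\zeta=e^{-(\gamma+\log2)/\varepsilon}$. In a round with no such deviation, $V^t(x^t)\ge(1-\varepsilon)V_*$, so $\nu(x^t;w^t)\ge(1-\varepsilon)\Gamma$.

The probability of at least $\varepsilon T$ exceptional rounds is at most $2^T\zeta^{\varepsilon T}=e^{-\gamma T}$. Outside that event, the scores sum to at least $(1-\varepsilon)^2T\Gamma$. ∎

### Proof of Theorem 5.2

The proof of Lemma 4.1 applies with $\hat a$ a tuple of answers, so $\rho^*\le U$.

For the policy, keep a pool, errors $S^{q,t}$ and a capped vector $w^{q,t}$ for each question. Use common values of $\lambda$ and $\beta$. Give the pair $(q,\theta)$ the weight $\alpha^t_qw^{q,t}_\theta$, where
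$$\alpha^t_q=\frac{\exp\big(-\lambda\Phi_\beta(S^{q,t})\big)}{\Psi^t},\qquad\Psi^t=\sum_q\exp\big(-\lambda\Phi_\beta(S^{q,t})\big).$$
Define $\nu$, $H$ and $m_t$ using these weights, with the squared error of $(q,\theta)$ normalized by $\psi_q(\theta)$. Measure an alternative that maximizes $\nu$. At the end, answer each question using its own minimizer of $S^{q,T}$.

Exponentiating (A.3) and summing over $q$ gives $\Psi^{t+1}\le\Psi^te^{-\lambda m_t(y^{t+1})}$. Also $\Psi^0\le K$, where $K$ is now the total size of the pools. A candidate rejected for question $q$ satisfies
$$S^{q,T}_\theta\ge\Phi_\beta(S^{q,T})\ge-\lambda^{-1}\log\Psi^T .$$
Thus Lemma 4.3 holds for every question. Compute $R$ and $B$ over all the pools and targets. The proofs of Theorems 4.4(b) and 4.6 then show that the rate is at least any uniform lower bound on $H$.

Fix a round. Let $\alpha_0$ be the total weight of the questions whose capped vectors give every answer weight at most $\beta$. The argument for (A.1), applied to the joint $U$, gives $H\ge\alpha_0(1-\beta)U$. If $\beta=1/2$, then $\alpha_0=1$ and $H\ge U/2$.

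For general $\beta$, each remaining question gives $H\ge2\alpha_q\beta C_q$, as in Lemma 4.2(a). The weights sum to one, so
$$\frac1H\le\frac1{(1-\beta)U}+\frac1\beta\sum_q\frac1{2C_q}.$$
Minimizing over $\beta\in(0,1)$ gives the second bound. ∎

### Proof of Theorem 5.3

In Lemma 4.1, let $\mathbb Q$ generate the outcome at $x$ from a distribution $G_x$. The log-likelihood ratio equals $-\sum_n\mathrm{KL}(G_{x^n}\|P^{x^n}_\theta)$ plus a martingale with bounded increments. The same proof therefore gives $\rho^*\le U$.

The proofs of (A.1) and Lemma 4.2(a),(c) use only the definitions, continuity of $H$, and nonnegativity of $d$. Lemma 4.3 allows arbitrary increments, so it holds with
$$e^{-m_t(y)}=\Big(\sum_\theta w^t_\theta P^{x^t}_\theta(y)^\lambda\Big)^{1/\lambda}.$$
Minimizing over $G$ gives $\nu(x;w)=-\log\sum_y\prod_\theta P^x_\theta(y)^{w_\theta}$.

Let $B_0$ bound all the values $|\log(P^x_\theta(y)/P^x_{\theta'}(y))|$. Hoeffding's lemma [15] states that $\log\mathbb Ee^{\lambda F}\le\lambda\mathbb EF+\lambda^2B_0^2/8$ when $F$ lies in an interval of length $B_0$. Applying it to $F=\log P^{x^t}_\theta(y)$ with $\theta\sim w^t$ gives
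$$\sum_ye^{-m_t(y)}\le\exp\big(\lambda B_0^2/8-\nu(x^t;w^t)\big).$$
Sum over the observations from last to first, as in Theorem 4.4(a). The error probability is then at most $K^{1/\lambda}\exp(-N\Gamma+N\lambda B_0^2/8)$. Taking $\lambda=N^{-1/2}$ gives rate at least $\Gamma$. ∎

### Proof of Theorem 6.1

The lower bounds are Theorem 4.6. For the examples, fix $r\ge1$ and an integer $K\ge2$. Let $\sigma^2=1/2$ and $\Theta=\{0,1,\dots,K\}$, and consider identification with
$$\psi(0)=r^2,\qquad\psi(j)=1\quad(j\ge1).$$
The alternatives are all vectors $x\in\mathbb R^K$ with one *exceptional* coordinate equal to $r+1$ and every other coordinate equal to $\pm1$. Set $f(x;0)=0$ and $f(x;j)=x_j$.

*Step 1: $U\ge1$.* Fix $g$, and suppose that the answer $0$ has value below $1$ in (2.1), after maximizing over $\xi$. By the minimax theorem, there is a probability vector $w$ on $\{1,\dots,K\}$ such that
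$$\sum_iw_i\big(g(x)-x_i\big)^2<1\qquad\text{for every }x. \tag{A.7}$$
Let $m=w_j$ be its largest entry. We claim that $m>1/2$.

Suppose $m\le1/2$. Set $x_j=r+1$, start with all other coordinates equal to $1$, and change them to $-1$ one at a time. The sum $s=\sum_{i\ne j}w_ix_i$ falls from $1-m$ to $-(1-m)\le-m$ in steps of at most $2m$. At some stage $s\in[-3m,-m]$.

For that alternative, $|\sum_iw_ix_i|\le mr$ and $\sum_iw_ix_i^2=1+mr(r+2)$. Its variance under $w$ is at least $1$, contradicting (A.7). This proves the claim.

Now take $x_j=r+1$ and $x_i=-1$ for $i\ne j$. By (A.7),
$$m\big(g(x)-r-1\big)^2+(1-m)\big(g(x)+1\big)^2<1 .$$
If $0\le g(x)\le r$, both squares are at least $1$. If $g(x)<0$, the first term exceeds $2$. Hence $g(x)>r$. It follows that $d_0(x,g(x))>1$ and $d_i(x,g(x))>1$ for all $i\ne j$.

So the answer $j$, with the whole allocation on this $x$, has value at least $1$. Since $g$ was arbitrary, $U\ge1$.

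*Step 2: an upper bound on $\rho^*$.* Fix $\tau\in(0,1)$ and $z\in[0,1]$, and define reference means as follows. For the first $\lfloor\tau N\rfloor$ measurements, put $g^n=0$. Let $J$ be the first coordinate among those that were exceptional least often in this period. It was exceptional at most $N/K$ times. Afterwards put
$$g^n=\begin{cases}r+1-z,&x^n_J=r+1,\\ x^n_J,&x^n_J=\pm1.\end{cases}$$
For every sequence of alternatives,
$$\frac1N\sum_nd_J(x^n,g^n)\le\tau+(1-\tau)z^2+\frac{(r+1)^2}K+o(1),$$
$$\frac1N\sum_nd_0(x^n,g^n)\le(1-\tau)\frac{(r+1-z)^2}{r^2}+o(1).$$
The final answer is wrong for at least one of $0$ and $J$. Hence, for some fixed $\theta$, the event $\{\theta\in\{0,J\},\ \hat a\ne\theta\}$ has $\mathbb Q$-probability at least $1/(K+1)$ for infinitely many $N$. The claim in the proof of Lemma 4.1 gives
$$\rho^*\le\max\Big\{\tau+(1-\tau)z^2+\frac{(r+1)^2}K,\ \ (1-\tau)\frac{(r+1-z)^2}{r^2}\Big\}.$$

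For $r=1$ the target is constant. The choice $\tau=2/3$, $z=1/2$ then gives $\rho^*\le3/4+4/K$.

For general $r$, choose $\tau=1/2$ and $z=0$. The bound tends to $1/2$ as first $K$ and then $r$ tend to infinity. Together with $U\ge1$, this determines both infima.

*Step 3: the best-alternative version.* For each $\theta$, add an alternative $o_\theta$ with
$$f(o_\theta;\theta')=r+2+\delta\,\mathbf 1\{\theta'=\theta\},\qquad\delta>0.$$
It is the unique best alternative under $\theta$. Adding alternatives cannot decrease $U$. Using the reference mean $r+2$ at the new alternatives increases the bounds of Step 2 by at most $\delta^2$. Now let $\delta\to0$. ∎
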